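# The Price of Slater's Condition in Contextual Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with general constraints in which the context distribution follows an arbitrary known schedule. For i.i.d. contexts, $\tilde O(\sqrt T)$ regret and violation are attainable with or without Slater's condition. We show that this equivalence fails for other schedules, and we determine the minimax rate of every schedule in both cases, up to logarithmic factors and the dependence on the actions and function classes. The rate is an explicit quantity $\Gamma_1$ under a fixed Slater margin and an explicit quantity $\Gamma_*$ without one. We prove that $\Gamma_*\le 2\Gamma_1^{6/5}$ and that the exponent $6/5$ is sharp. In particular, there is a schedule on three contexts whose rate is $\sqrt T$ with Slater's condition and $T^{3/5}$ without it, even for a single constraint. Our algorithm refits by least squares only $O(\log T)$ times. Under linear drift or bounded fluctuations, a variant achieves $\tilde O(\sqrt T)$ without Slater's condition and needs only the average context distribution.

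## 1. Introduction

In a contextual bandit with general constraints, a learner sees a context, takes an action, and observes a noisy reward and noisy signed costs. It seeks a large total reward while keeping each total cost non-positive. The model covers budgets, replenishable resources and fairness requirements. Some of these, such as parity between groups, are equalities, so no policy satisfies them strictly and Slater's condition fails.

The closest work is by Guo, Zu and Liu (2025). Earlier bounds were $\tilde O(\sqrt T/\delta)$ under a Slater margin $\delta$ (Slivkins et al., 2023) and $\tilde O(T^{3/4})$ without a margin (Guo & Liu, 2024). Using the context distribution in the dual update, Guo et al. obtained $\tilde O(\sqrt T)$ with no margin. This suggests that Slater's condition has no statistical value in the worst case. Their contexts, however, are i.i.d., whereas real populations drift and arrive in waves. Without constraints, the arrival order does not affect the worst-case rate (Foster & Rakhlin, 2020). With constraints it does, because the right action for an early context depends on unknown rewards and costs at later ones. We therefore ask:

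*What are the optimal regret and violation when the context distribution changes over time, and can Slater's condition still be dropped for free?*

We answer both parts. First, we characterize the minimax rate of every schedule without Slater's condition by a quantity $\Gamma_*$. Second, we show that a Slater margin lowers the rate to a simpler quantity $\Gamma_1$, and we find the largest possible gap between the two. Third, we obtain $\tilde O(\sqrt T)$ for drifting contexts when only their average distribution is known. Table 1 compares these results with earlier ones.

The gap has a simple cause. Without a margin, a barely detectable change in the costs can make the best policy infeasible and lower the optimal value by a constant. Until that policy is ruled out, the learner cannot afford to test its fallback. With i.i.d. contexts it can wait. Under a general schedule, the contexts needed for the test may be gone by then.

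| Reference | Contexts | Regret and violation | Slater-free |
|---|---|---|---|
| Slivkins et al. (2023) | i.i.d. | $\tilde O(\sqrt T/\delta)$ | no |
| Guo & Liu (2024) | i.i.d. | $\tilde O(T^{3/4})$ | yes |
| Guo et al. (2025); Ben Yahmed (2026) | i.i.d. | $\tilde O(\sqrt T)$ | yes |
| Theorem 5.1 | any known schedule | $\tilde\Theta(\Gamma_*)$ | yes |
| Theorem 5.2 | any known schedule | $\tilde\Theta(\Gamma_1)$ for fixed $\delta$ | no |
| Theorem 7.1 | drifting, known average | $\tilde O(\sqrt T)$ | yes |

*Table 1.* Worst-case guarantees against the best policy that is feasible over the whole horizon.

## 2. Related Works

Regression-based methods for constrained contextual bandits were introduced by Slivkins et al. (2023) and Han et al. (2023). Slater-free $\sqrt T$ bounds are known for multi-armed bandits (Bernasconi et al., 2024), for online convex optimization (Yu et al., 2026), and for i.i.d. contexts given pointwise confidence bounds (Guo et al., 2025; Ben Yahmed, 2026).

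For non-stationary arrivals, the spend-or-save dilemma rules out sublinear regret in general (Immorlica et al., 2022). One response is to weaken the benchmark so that it is feasible in each round (Slivkins et al., 2023; Sarkar & Sinha, 2026) or follows a spending plan (Stradi et al., 2025). Another is to give the learner information about the arrivals. Zhang et al. (2024) assume known totals for each customer type. They obtain sublinear regret for nearly stationary arrivals and a competitive ratio otherwise. Feng et al. (2026) use one past sample per period, with rewards observed even for rejected requests. Lyu and Cheung (2023) use predictions of a scalar demand volume. Their lower bound, the fraction of demand served times the prediction error, is a precursor of $\Gamma_1$. These last three papers treat knapsack constraints, where a null action supplies a margin.

We borrow several tools. Exploration uses inverse gap weighting in its log-barrier form (Abe & Long, 1999; Foster et al., 2020). The induction that bounds a policy's estimation error by its suboptimality follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Doubling a penalty parameter is classical. The new parts are the chains defining $\Gamma_*$, the reuse of data across prices that attains it, and the matching lower bound.

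## 3. Constrained Contextual Bandits with a Context Schedule

**Model:** There are $K$ actions, $m$ constraints and $T\ge4$ rounds. A *schedule* is a sequence of distributions $P_1,\dots,P_T$ on a context space $\mathcal X$. It is known to the learner except in Section 7. In round $t$, a context $x_t\sim P_t$ is drawn independently of the past. The learner picks $a_t$ and observes $r_t\in[0,1]$ and $c_t\in[-1,1]^m$.

For an interval $I$ of rounds, put
$$\mu_I=\sum_{t\in I}P_t,\qquad \bar P=\frac{\mu_{[1,T]}}T,\qquad n_I=\frac{d\mu_I}{d\bar P}.$$
A policy $\pi$ maps contexts to distributions over actions. We write $h[\pi]=\int\sum_a\pi(a|x)h(x,a)\,d\bar P$.

**Assumption 3.1.** Given the past, $x_t$ and $a_t$, the means of $r_t$ and $c_{t,i}$ are $f(x_t,a_t)$ and $g_i(x_t,a_t)$. Here $f\in\mathcal F$ and $g_i\in\mathcal G$, where $\mathcal F$ and $\mathcal G$ are known finite classes with values in $[0,1]$ and $[-1,1]$. Some policy has $g_i[\pi]\le0$ for all $i$.

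**Regret and violation:** Let $\nu^*=\max\{f[\pi]:g_i[\pi]\le0\text{ for all }i\}$, and define
$$\mathcal R(T)=T\nu^*-\mathbb E\sum_{t}r_t,\qquad \mathcal V(T)=\max_i\mathbb E\sum_t c_{t,i}.$$
Such maxima over policies exist by weak-* compactness. No adaptive or time-varying rule that is feasible in expectation earns more than $T\nu^*$, because its expected context-action counts have context marginal $T\bar P$. An instance has *Slater margin* $\delta\in(0,1]$ if some policy has $g_i[\pi]\le-\delta$ for all $i$.

**Complexity of a schedule:** Estimating the contribution of a set $B$ to $g_i[\pi]$ within $e$ takes about $(\bar P(B)/e)^2$ samples from $B$. A chain is a sequence of such tasks that must be done in order.

**Definition 3.2.** A *chain* of length $d$ consists of sets $B_1,\dots,B_d,A\subseteq\mathcal X$, times $0=t_0\le t_1\le\dots\le t_d\le T$, accuracies $e_1\ge\dots\ge e_d>0$, and prices with $Q_1=1$ and $2Q_{i-1}\le Q_i\le1/e_{i-1}$ for $i\ge2$. Put $p_i=\bar P(B_i)$, $p_A=\bar P(A)$ and $N_i=(p_i/e_i)^2$. The chain has *strength* $R>0$ if
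$$1+\mu_{(t_{i-1},t_i)}(B_i)\le N_i\quad(1\le i\le d),\tag{C1}$$
$$N_i\ge R\Big(1+\frac{Q_{i-1}}{Q_i}\cdot\frac{p_i}{e_{i-1}}\Big)\quad(2\le i\le d),\tag{C2}$$
$$\mu_{[1,t_d]}(A)\ge R\Big(1+\frac{p_A}{e_d}\Big).\tag{C3}$$
Let $\Gamma_*$ be the supremum of the strengths of all chains, and $\Gamma_1$ the supremum over chains of length one.

Condition (C1) says that too few samples for task $i$ arrive in its own window. Condition (C2) says that collecting them before task $i-1$ is finished would be too expensive. Condition (C3) says that so much of $A$ has been served by the end that an error of $e_d$ costs $R$.

Since $\mu_{[1,t]}\le T\bar P$, every chain of strength $R$ satisfies
$$e_i\le p_i,\qquad e_d\ge R/T,\qquad 2^{d-1}\le Q_d\le T/R.\tag{1}$$
Taking $A=B_1=\mathcal X$, $t_1=T$ and $e_1=T^{-1/2}$ shows that $\Gamma_1\ge\sqrt T/2$. For i.i.d. contexts, (C1) gives $t_d\le d/e_d^2$ and (C3) gives $R\le t_de_d\le\sqrt{dT}$. Hence $\Gamma_*=\tilde\Theta(\sqrt T)$ in that case.

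## 4. A Price-and-Settle Framework

Our algorithm, `PriceSettle`, takes a parameter $R>\Gamma_*$. Define
$$\ell=\lceil\log_2(2+T/R)\rceil,\qquad L=\ell+\ln\big((m+1)|\mathcal F||\mathcal G|\big),\qquad H=3100\,\ell^3\sqrt{KL},\qquad \eta_j=H2^{-j}.$$
Let $J$ be the largest integer with $2^{-J}\ge400\ell^2R/T$. We assume $J\ge1$, since otherwise our bounds are trivial. Note that $J+1\le\ell$.

The algorithm moves through *states* $(k,j)$ with $0\le k<j\le J$. In state $(k,j)$, violation has price $2^k$ and the working accuracy is $\eta_j$. The stay in one state is an *epoch*. Put
$$v(\pi)=\max\{0,g_1[\pi],\dots,g_m[\pi]\},\qquad \Phi_k(\pi)=2^{-k}f[\pi]-v(\pi),\qquad \Delta_k(\pi)=\max\Phi_k-\Phi_k(\pi).$$
Hats denote the same quantities computed from the current fit $\hat f,\hat g_1,\dots,\hat g_m$. Ties are broken deterministically.

**Timetable:** Before play, each state receives a deadline $\tau(k,j)$, by recursion on $k$. For $z\in\{1,2,4,\dots,2^j\}$, call a state $(k',j')$ *blind* for $(k,j,z)$ if
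$$k'<k,\qquad j'\le j,\qquad z^2>R,\qquad z2^j>R\,2^{k'+(j'-k)^+}.$$
Data from blind states will not be counted toward tasks that need $z^2$ samples. Let $s_z$ be the largest deadline of a blind state, or $0$ if there is none, and put
$$B_z(t)=\{x:n_{(s_z,t]}(x)<z2^j\}.$$
Then $\tau(k,j)$ is the first $t\in\{0,\dots,T\}$ with $\bar P(B_z(t))\le2z2^{-j}$ for all $z$, or $T$ if there is none. Write $B^{k,j}_z=B_z(\tau(k,j))$ and $B^{k,j}_{2^{j+1}}=\mathcal X$. Define the weight
$$w=\frac1Z\sum_{(k,j)}\ \sum_{z\le2^j}\frac{2^j}{z}\mathbf 1_{B^{k,j}_{2z}},$$
where $Z$ makes $\int w\,d\bar P=1$. This function is bounded and bounded away from zero.

**Plans:** For $\lambda\in\mathbb R_+^m$ with $\|\lambda\|_1\le1$, let $y_\lambda=2^{-k}\hat f-\langle\lambda,\hat g\rangle$. At each context consider
$$\max_{p\in\Delta([K])}\ \langle p,y_\lambda(x)\rangle+\frac{\eta_i w(x)}K\sum_a\ln p_a.\tag{2}$$
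Choose $\lambda$ to minimize the $\bar P$-integral of (2), which is convex in $\lambda$. The pointwise maximizer for this $\lambda$ is the *plan of index $i$*.

---

**`PriceSettle`**

**Initialization:** $(k,j)=(0,1)$, and all fits are zero. Repeat the first three steps until $j=J+1$.

- **Front-loaded exploration:** Let $s$ be the number of rounds played so far. Compute plans $q_0,\dots,q_j$ with indices $0,\dots,j$. In each round $t\in(s,\tau(k,j)]$, draw $U$ uniformly between $n_{(s,t)}(x_t)$ and $n_{(s,t]}(x_t)$. Play $q_i$ for the least $i\le j$ with $U\le R2^i$, or $q_j$ if there is none.

- **Refit:** Fit $\hat f$ and each $\hat g_i$ by least squares on all the data.

- **Price test:** Let $\pi'$ maximize $\hat\Phi_{k-1}$. If $\hat v(\pi')-2\hat\Delta_k(\pi')>\eta_j$ and $k+1<j$, store $(\pi^+,v^+)=(\pi',\hat v(\pi'))$ and increase $k$ by one. Otherwise increase $j$ by one.

- **Settlement:** Let $\hat\pi$ maximize the last $\hat\Phi_k$. Give every plan $q$ of index $i$, from every epoch, the weight $\alpha_q=R2^i/T$. Put $\omega=\eta_J/(2v^+)$, or $\omega=0$ if the price never rose. Define
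$$\bar\pi=\sum_q\alpha_qq+\omega\pi^++\Big(1-\omega-\sum_q\alpha_q\Big)\hat\pi.$$
Let $n_q(x)=\sum_t n_{\{t\}}(x)\Pr(q\text{ is selected in round }t\mid x_t=x)$, with the probability taken over $U$. Put $\rho_q=\min\{n_q/T,\alpha_q\}$ and $\rho=\sum_q\rho_q$. In all remaining rounds play
$$\pi^{\rm set}=\frac{\bar\pi-\sum_q\rho_qq}{1-\rho}.\tag{3}$$

---

Each component has one role. Front-loading serves the first arrivals of every context with coarse, exploratory plans, so that their data stay useful after the price rises. The price test raises the price only when it finds a slightly infeasible policy $\pi^+$ with reward above $\nu^*$, and this surplus pays for the increase. Settlement handles the fact that a plan may be badly infeasible on the contexts where it happened to be played. It completes the past actions to a mixture of whole policies.

## 5. Theoretical Results

**Theorem 5.1 (No Slater condition).** *For every schedule and every $R>\Gamma_*$, `PriceSettle` achieves*
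$$\max\{\mathcal R(T),\mathcal V(T)\}=O\big(\ell^5\sqrt{KL}\,R\big).$$
*Conversely, suppose the schedule has a chain of length $d$ and strength $R$. Then there are $d+1$ feasible instances with $K=2d$, $m=2d+3$, $|\mathcal F|=1$ and $|\mathcal G|\le3d+4$ such that every algorithm has $\max\{\mathcal R(T),\mathcal V(T)\}\ge R/(144d^3)$ on one of them.*

By (1), $d\le1+\log_2(T/R)$. So the minimax rate is $\tilde\Theta(\Gamma_*)$ over instances in which $K$, $m$, $\log|\mathcal F|$ and $\log|\mathcal G|$ are polylogarithmic in $T$.

**Theorem 5.2 (Slater margin).** *Given a margin $\delta$ and any $R>\Gamma_1$, a variant of `PriceSettle` has violation $O(\ell^5\sqrt{KL}\,R)$ and regret $O(\ell^5\sqrt{KL}\,R/\delta)$. Conversely, for every $R<\Gamma_1$ there are two instances with five actions, one constraint and margin $1$ such that every algorithm has $\max\{\mathcal R(T),\mathcal V(T)\}\ge R/256$ on one of them.*

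**Theorem 5.3 (The price of Slater's condition).** *Every schedule satisfies*
$$\Gamma_1\le\Gamma_*\le\min\big\{2\Gamma_1^{6/5},\ \max(\Gamma_1,T^{2/3})\big\}.$$
*Conversely, let $n\ge4$ divide $T$, with $4n^9\le T\le n^{10}$. There is a schedule on three contexts with $\Gamma_1\le11n^5$ and $\Gamma_*\ge n^6/4$. On this schedule, every algorithm has $\max\{\mathcal R(T),\mathcal V(T)\}\ge n^6/20$ on one of three feasible instances with two actions and one constraint.*

*Remark 5.4.* Taking $T=n^{10}$ gives the rates $\sqrt T$ with a margin and $T^{3/5}$ without one. No schedule with $\Gamma_1=O(\sqrt T)$ has a larger gap. On the other hand, a margin never decides whether learning is possible. For fixed $K\ge5$, $m$ and class sizes $|\mathcal F|\ge2$, $|\mathcal G|$, sublinear regret and violation are attainable exactly when $\Gamma_1=o(T)$.

### 5.1. Two Key Lemmas

The first lemma says that the timetable is met before the learner has committed too much.

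**Lemma 5.5.** *If $R>\Gamma_*$, every state has $\tau(k,j)<T$ and*
$$\int\big(n_{[1,\tau(k,j)]}-R2^j\big)^+d\bar P\le R.$$
*For the states $(0,j)$ it suffices that $R>\Gamma_1$.*

This is the only use of $R>\Gamma_*$. The conclusion can be checked before play, so one may double $R$ until it holds instead of computing $\Gamma_*$.

**Lemma 5.6.** *With probability at least $1-R/T$, the following hold.*

*(a) Every plan $q$ of index $i$ formed at price $2^k$ has $\Delta_k(q)\le4\eta_i$ and $v(q)\le15\eta_i$.*

*(b) Whenever $\hat v(\pi')-2\hat\Delta_k(\pi')>\eta_j$ in the price test, $f[\pi']\ge\nu^*+2^k\hat v(\pi')/3$ and $v(\pi')\le2\hat v(\pi')$.*

*(c) At the final price, $\Delta_k(\hat\pi)\le\eta_J/24$ and $v(\hat\pi)\le4\eta_J$.*

Both lemmas are proved in Appendix A. The lower bounds in Theorems 5.1 and 5.2 are proved in Appendix B.

### 5.2. Regret and Violation Analysis

There are at most $2\ell$ epochs and $2\ell^2$ plans. Writing $i(q)$ for the index of $q$, the choice of $J$ gives
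$$\sum_q\alpha_q\le\frac1{200},\qquad\sum_q\alpha_q\eta_{i(q)}\le\frac{\eta_J}{200}.$$
Also $\omega\le1/2$, because $v^+>\eta_J$. Hence $\bar\pi$ and $\pi^{\rm set}$ are policies. We now work on the event of Lemma 5.6.

**The target policy.** Since $\max\Phi_k\ge2^{-k}\nu^*$, every policy satisfies
$$f[\pi]\ge\nu^*+2^k\big(v(\pi)-\Delta_k(\pi)\big).\tag{4}$$
Let $2^k$ be the final price. By (4), the plans and $\hat\pi$ together lower $f[\bar\pi]$ below $\nu^*$ by at most
$$2^k\eta_J\Big(\frac4{200}+\frac1{24}\Big)\le\frac{2^k\eta_J}{12}.$$
If $k\ge1$, then $\pi^+$ was stored at price $2^{k-1}$, and it adds at least $\omega2^{k-1}v^+/3=2^k\eta_J/12$. The loss is then cancelled, however large the price. In all cases, using convexity of $v$,
$$f[\bar\pi]\ge\nu^*-\eta_J,\qquad v(\bar\pi)\le\Big(\frac{15}{200}+1+4\Big)\eta_J\le6\eta_J.\tag{5}$$

**The actions played.** Let $\pi_t$ be the policy of round $t$, averaged over $U$. By (3),
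$$\sum_tn_{\{t\}}\pi_t=\sum_qn_qq+\Big(T-\sum_qn_q\Big)\pi^{\rm set}=T\bar\pi+\sum_q(n_q-T\rho_q)(q-\pi^{\rm set}).\tag{6}$$
In state $(k,j)$, a plan of index $i<j$ has $n_q\le R2^i$, so its term in the last sum vanishes. The epoch ends at the deadline of some state with second coordinate at most $j$. Lemma 5.5 therefore gives $\int(n_q-T\rho_q)\,d\bar P\le R$ for the plan of index $j$.

Thus, for any $|h|\le1$, the sum $\sum_t\int\langle\pi_t,h\rangle\,dP_t$ is within $4\ell R$ of $Th[\bar\pi]$. For $h=f$ and $h=g_i$, the expectations of these sums are the expected total reward and costs. The failure event contributes at most $R$. Hence regret and violation are at most
$$6T\eta_J+4\ell R+R=O\big(\ell^5\sqrt{KL}\,R\big),$$
which proves the upper bound of Theorem 5.1.

**With a margin.** Multiply the rewards by $\delta/8$, and keep only the states $(0,j)$, both in the algorithm and in $w$. Mixing $\pi'$ with the Slater policy in the ratio $\delta:v(\pi')$ gives a feasible policy. For the scaled rewards this implies $f[\pi']\le\nu^*+v(\pi')/8$, which contradicts the conclusion of Lemma 5.6(b). So the test never calls for a higher price, and the analysis applies with $R>\Gamma_1$. Undoing the scaling proves the upper bound of Theorem 5.2. ∎

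## 6. The Price of Slater's Condition

This section proves Theorem 5.3. Put
$$S(t)=\sup_B\frac{\bar P(B)}{\sqrt{1+\mu_{(0,t)}(B)}}.$$
By Definition 3.2, $\Gamma_1$ is the least number such that
$$\mu_{[1,t]}(A)\le\Gamma_1\big(1+\bar P(A)/S(t)\big)\quad\text{for all }t\text{ and }A.\tag{7}$$

**Upper bounds.** Take a chain of strength $R$. If $d\ge2$, then (C2) and (1) give $R\le N_d\le T^2/R^2$, so $R\le T^{2/3}$. Hence $\Gamma_*\le\max(\Gamma_1,T^{2/3})$.

For the other bound, put $\lambda=R/\Gamma_1$. Since $\Gamma_1\ge1$, we may assume $\lambda\ge2$. Define
$$Y_i=\frac{e_i}{S(t_i)},\qquad b_i=\frac{Rp_i}{N_ie_{i-1}}=\frac{R}{\sqrt{N_i}}\cdot\frac{e_i}{e_{i-1}}\quad(i\ge2).$$
By (C2), $b_i\le Q_i/Q_{i-1}$ and $b_i\le\sqrt R$. By (C1), $Y_1\le1$. For $i\ge2$, (C1) and (7) give
$$Y_i^2\le\frac{1+\mu_{(t_{i-1},t_i)}(B_i)+\mu_{[1,t_{i-1}]}(B_i)}{N_i}\le2+\frac{b_iY_{i-1}}\lambda.\tag{8}$$
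Induction now yields $Y_i\le2Q_i$ and $Y_i^2\le2+2Q_i/\lambda$.

Comparing (C3) with (7) gives $Y_d\ge\lambda$. So $d\ge2$, and (8) gives $b_dY_{d-1}\ge\lambda^3/2$. With $W=\lambda^3/\sqrt R$, it follows that $Y_{d-1}\ge W/2$.

Suppose that $W>4$. Then $Y_{d-1}>2$, so $Q_{d-1}\ge\lambda Y_{d-1}^2/4$ and
$$Q_d\ge b_dQ_{d-1}\ge\lambda^4W/16.$$
But $Q_d\le T/R\le4\Gamma_1^2/R=4\lambda^4/W^2$, which forces $W\le4$. This contradiction shows that $W\le4$, that is, $R^{5/2}\le4\Gamma_1^3$. Hence $R\le2\Gamma_1^{6/5}$.

**The extremal schedule.** There are three contexts $\mathsf a,\mathsf b,\mathsf c$ and three phases.

1. In the first $T/n$ rounds, the context is $\mathsf b$ with probability $n^9/T$ and $\mathsf a$ otherwise.
2. Then, up to round $T-n^9$, it is $\mathsf c$ with probability $n^6/T$ and $\mathsf a$ otherwise.
3. In the last $n^9$ rounds, it is $\mathsf b$.

The expected totals satisfy $T_{\mathsf b}=n^8+n^9$, $n^6/2\le T_{\mathsf c}\le n^6$ and $T_{\mathsf a}\ge\max\{T/2,2T_{\mathsf b}\}$.

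We have $\mu_{[1,t]}\le2t\bar P$, so $\Gamma_1\le\max_t2tS(t)$. Moreover $S(t)$ is at most the sum of the ratios for the three singletons. These are controlled by
$$\mu_{[1,t]}(\mathsf a)\ge\frac t2,\qquad\mu_{[1,t]}(\mathsf b)\ge\frac{n^8t}T,\qquad\mu_{[1,t]}(\mathsf c)\ge\frac{n^6t}{2T}\ \text{ for }t>\frac{2T}n,$$
together with $t\bar P(\mathsf c)\le2n^5$ for $t\le2T/n$. The three contributions to $tS(t)$ are at most $\sqrt2n^5$, $2n^5$ and $2n^5$. Thus $\Gamma_1\le11n^5$.

Now take $B_1=\{\mathsf c\}$, $B_2=\{\mathsf b\}$, $A=\{\mathsf a\}$ and $e_1=e_2=1/Q_2=T_{\mathsf c}/T$, with $t_1,t_2$ the ends of the first two phases. This chain has strength $T_{\mathsf c}/2\ge n^6/4$.

**One constraint suffices.** We use two standard facts here and in Appendix B. The KL divergence between $\pm1$ coins with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$. Also, since $x_t$ is independent of the past:

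> (F) If the laws of the history before round $t$ in two instances are within $\theta$ in total variation, then the probabilities of $\{x_t\in A,\ a_t\in\mathcal A'\}$ differ by at most $\theta P_t(A)$, for any set $\mathcal A'$ of actions.

Consider the following pairs (reward, cost).

| | $\mathsf a$ | $\mathsf b$ | $\mathsf c$ |
|---|---|---|---|
| action 1 | $(1,\ T_{\mathsf c}/T_{\mathsf a})$ | $(1,\ 0)$ | $(0,\ \zeta)$ |
| action 0 | $(0,\ 0)$ | $(0,\ \pm1\text{ coin with mean }u)$ | $(0,\ \zeta)$ |

Instances I, II and III have $(\zeta,u)=(-1,0)$, $(0,0)$ and $(0,-T_{\mathsf c}/T_{\mathsf b})$. All are feasible. Suppose that regret and violation are at most $T_{\mathsf c}/10$ in each.

In I, always playing action 1 is feasible. So action 0 is played on $\mathsf b$ at most $T_{\mathsf c}/10$ times in expectation. Instances I and II coincide in phase 1, and $\mathsf b$ is absent from phase 2. The KL divergence from II to III over these two phases is therefore at most $(T_{\mathsf c}/10)\cdot2n^{-6}\le1/5$. By Pinsker's inequality, the total variation is below $0.32$.

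Let $yT_{\mathsf a}$ be the expected number of plays of action 1 on $\mathsf a$. In II the violation is $yT_{\mathsf c}$, so $y\le0.1$. By (F), $y\le0.42$ in III. But in III, playing 1 on $\mathsf a$ and 0 on $\mathsf b$ is feasible. The regret there is at least $0.58T_{\mathsf a}-T_{\mathsf b}>T_{\mathsf c}$, a contradiction. ∎

## 7. `PriceSettle` When Only the Average Distribution Is Known

For regular schedules, the learner need not know when each context arrives.

**Theorem 7.1.** *Suppose the learner knows $\bar P$, a number $R_0$, and numbers $\phi_t\in[0,1]$ with partial sums $F(t)$, such that*
$$P_t\ge\phi_t\bar P\qquad\text{and}\qquad\mu_{[1,t]}\le R_0\sqrt{F(t)}\,\bar P\qquad\text{for all }t.$$
*Then regret and violation $\tilde O\big(R_0\sqrt{(K+m)\ln(2m|\mathcal F||\mathcal G|)}\big)$ are attainable without Slater's condition and without further knowledge of the schedule.*

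The proof is in Appendix C. Two cases give the i.i.d. rate, even though $\sum_t\|P_t-\bar P\|_{\rm TV}$ may be linear in $T$.

- **Bounded fluctuations.** If $\bar P/\kappa\le P_t\le\kappa\bar P$, take $\phi_t=1/\kappa$ and $R_0=\kappa\sqrt T$. This works because $\min\{\kappa t,T\}\le\sqrt{\kappa tT}$.
- **Linear drift.** Let $P_t=(1-\theta_t)P+\theta_tP'$ with $\theta_t=(2t-1)/(2T)$. The endpoints may be unknown and may have disjoint supports. Take $\phi_t=2\min\{\theta_t,1-\theta_t\}$. Then $F(t)\ge t^2/(2T)$ and $\mu_{[1,t]}\le2t\bar P$, so $R_0=\sqrt{8T}$ works.

## 8. Conclusion

We determined the minimax regret and violation for every context schedule, with and without Slater's condition. Dropping the condition costs at most logarithmic factors for i.i.d. or linearly drifting contexts, and in the worst case it raises the rate to the power $6/5$. Two questions remain. We have not found the sharp dependence on $K$ and the class sizes for each schedule. Also, our general Slater-free lower bound uses up to logarithmically many constraints. With a single constraint we know the worst-case gap, but for an individual schedule we only place the rate between $\Gamma_1$ and $\Gamma_*$.

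## A. Proofs of the Key Lemmas

### A.1. Proof of Lemma 5.5

We show by induction on $k$ that if $\tau=\tau(k,j)\ge1$, then there is a chain satisfying (C1) and (C2) with $t_d=\tau$, $e_d=2^{-j}$ and $Q_d\le2^k$.

The condition defining $\tau$ fails at $\tau-1$. So for some $z$, the set $B=B_z(\tau-1)$ has mass $p>2z2^{-j}$. We must have $s_z\le\tau$. Otherwise $\tau<T$ and $B_z(\tau)=\mathcal X=B$, so the condition would fail at $\tau$ too. With $N=(p2^j)^2>4z^2$,
$$1+\mu_{(s_z,\tau)}(B)\le1+pz2^j\le N/4+N/2\le N.$$
If $s_z=0$, this is a chain of length one. That is always the case when $k=0$.

Otherwise $s_z=\tau(k',j')$ for a blind state. Append $B$ to the chain of that state, with time $\tau$, accuracy $2^{-j}$ and price $Q_d=2^{\min(k,j')}$. Since $Q_{d-1}\le2^{k'}$ and $k'<\min(k,j')$, this price is admissible. Moreover,
$$\frac{Q_{d-1}}{Q_de_{d-1}}\le2^{\iota},\qquad\text{where }\iota=k'+(j'-k)^+.$$
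Blindness gives $N>4R$ and $N>2pz2^j>2Rp2^\iota$. These imply (C2), which completes the induction.

Since $R>\Gamma_*$, condition (C3) fails for every $A$. That is,
$$\mu_{[1,\tau]}(A)<R\big(1+2^j\bar P(A)\big),$$
which also holds when $\tau=0$. Taking $A=\mathcal X$ gives $\tau<2R2^J<T$. Taking $A=\{n_{[1,\tau]}>R2^j\}$ gives the integral bound. ∎

In particular, $\bar P(B_z^{k,j})\le2z2^{-j}$ for every state. The sum defining $w$ has at most $\ell^3/2$ terms, each with integral at most $4$. Hence $1\le Z\le2\ell^3$.

### A.2. Fits, Plans and Prices

For a fit, let $\mathrm{err}(\pi)$ be the largest of $|\hat f-f|[\pi]$ and the $|\hat g_i-g_i|[\pi]$. Then $|\hat v-v|\le\mathrm{err}$, and $|\hat\Phi_k-\Phi_k|\le2\,\mathrm{err}$ for $k\ge0$. The next lemma is standard (cf. Agarwal et al., 2012).

**Lemma A.1.** *With probability at least $1-R/T$, for all $t$ and all $h\in\{f,g_1,\dots,g_m\}$, the least-squares fit $\hat h$ after round $t$ satisfies*
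$$\sum_{s\le t}\int\langle\pi_s,(\hat h-h)^2\rangle\,dP_s\le11L.$$

*Proof.* Fix $h'$ in the class. Let $d_s=(h'-h)(x_s,a_s)$, let $\xi_s$ be the noise, and put $W_s=d_s^2-2d_s\xi_s$. Hoeffding's lemma and $d_s^2\le4$ give, conditionally on the past,
$$\mathbb E_se^{-W_s/4}\le\mathbb E_se^{-d_s^2/8}\le\exp\big(-\tfrac3{32}\mathbb E_sd_s^2\big).$$
By Ville's inequality, with probability at least $1-e^{-L}$ we have $\frac3{32}\sum_{s\le t}\mathbb E_sd_s^2\le\frac14\sum_{s\le t}W_s+L$ for all $t$. Take a union bound over $h$ and $h'$. The least-squares fit has $\sum_{s\le t}W_s\le0$. ∎

Define $\mathrm{Cov}(q,\pi)=\frac1K\int w\sum_a\frac{\pi(a|x)}{q(a|x)}\,d\bar P$.

**Lemma A.2.** *Let $q$ be a plan of index $i$ at price $2^k$. Suppose its fit has $\mathrm{err}(\pi)\le(\eta_i+\Delta_k(\pi))/4$ for all $\pi$. Then*
$$\Delta_k(q)\le4\eta_i,\qquad\mathrm{Cov}(q,\pi)\le2\Big(1+\frac{\Delta_k(\pi)}{\eta_i}\Big),\qquad\frac1{q(a|x)}\le K\Big(1+\frac3{\eta_iw(x)}\Big).$$

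*Proof.* The optimality condition for (2) is
$$\frac{\eta_iw(x)}{Kq(a|x)}=\eta_iw(x)+\langle q(x),y_\lambda(x)\rangle-y_\lambda(x,a).\tag{9}$$
Since $y_\lambda\in[-1,2]$, the last claim follows.

By Danskin's theorem, the integral of (2) has gradient $-\hat g[q]$ in $\lambda$. So the minimizing $\lambda$ maximizes $\langle\lambda,\hat g[q]\rangle$, which means $y_\lambda[q]=\hat\Phi_k(q)$. Also $y_\lambda[\pi]\ge\hat\Phi_k(\pi)$ for every $\pi$. Integrating (9) against $\pi$ and $\bar P$ gives
$$\eta_i\mathrm{Cov}(q,\pi)\le\eta_i+\hat\Phi_k(q)-\hat\Phi_k(\pi)\le2\eta_i+\tfrac32\Delta_k(\pi)-\tfrac12\Delta_k(q).$$
This gives the second claim. Taking $\pi$ to maximize $\Phi_k$ gives the first. ∎

To compare prices, let $k'<k$ and $D=2^{k-k'}$, and let $\pi_{k'}^*$ maximize $\Phi_{k'}$. From $\Phi_{k'}=D\Phi_k+(D-1)v$ and from $0\le\Phi_{k'}-\Phi_k\le2^{-k'}$, respectively, we get
$$\Delta_{k'}(\pi)+(D-1)v(\pi)\le(D-1)v(\pi^*_{k'})+D\Delta_k(\pi),\tag{10}$$
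$$\Delta_{k'}(\pi)\le2^{-k'}+\Delta_k(\pi).\tag{11}$$

We will show that on entry to each state $(k,j)$, every policy satisfies
$$\mathrm{err}(\pi)\le\tfrac14\big(\eta_j+\Delta_k(\pi)\big)\qquad\text{and}\qquad v(\pi)\le3\big(\eta_j+\Delta_k(\pi)\big).\tag{I}$$

### A.3. Reusing Data Across Prices

**Lemma A.3.** *Assume the event of Lemma A.1. Suppose (I) held on entry to every state visited up to and including $(k,j)$. Then the fit at the end of that epoch, and every later fit, satisfies*
$$\mathrm{err}(\pi)\le\big(\eta_j+\Delta_k(\pi)\big)/100\quad\text{for all }\pi.$$

*Proof.* Fix $\pi$ and put $u=1+\Delta_k(\pi)/\eta_j$. The sets $X_z=B^{k,j}_{2z}\setminus B^{k,j}_z$, for $z=1,2,\dots,2^j$, cover $\mathcal X\setminus B_1^{k,j}$. Fix $z$. A plan of index $i$ from a state $(k',j')$ visited so far is *useful* if
$$2^i\le2^j/z\qquad\text{or}\qquad i\le k'+(j'-k)^+.$$

*Step 1: useful plans cover $\pi$ on $X_z$.* We claim that every useful plan $q$ satisfies
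$$\int_{X_z}\sum_a\frac{\pi(a|x)}{q(a|x)}\,d\bar P\le16ZKu\,z2^{-j}.\tag{12}$$
Note that $w\ge2^j/(Zz)$ on $X_z$ and that $\bar P(X_z)\le4z2^{-j}$.

If $2^i\le2^j/z$, then $\eta_iw\ge1/Z$ on $X_z$. Lemma A.2 gives $1/q\le4ZK$ there, and (12) follows.

Suppose instead that $i\le k'+(j'-k)^+$. We show that $\Delta_{k'}(\pi)\le3\eta_iu$, using $\eta_i\ge\eta_{j'}\ge\eta_j$.

- If $k'=k$, this is immediate.
- If $k'<k\le j'$, then (10) and (I) give $\Delta_{k'}(\pi)\le2^{k-k'}(3\eta_{j'}+\Delta_k(\pi))$. Also $2^{k-k'}\eta_{j'}\le\eta_i$.
- If $k>j'$, then $i\le k'$, and (11) gives $\Delta_{k'}(\pi)\le\eta_i+\Delta_k(\pi)$.

Lemma A.2 now gives $\mathrm{Cov}(q,\pi)\le8u$, and the lower bound on $w$ yields (12).

*Step 2: useful plans were played often on $X_z$.* In an epoch $I$, the plans of index at most $i$ have total density $\sum_q n_q\ge\min\{n_I,R2^i\}$. If the state of the epoch is not blind for $(k,j,z)$, one of three cases holds.

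- We have $k'=k$, and all its plans are useful.
- We have $z^2\le R$, so that $R2^j/z\ge z2^j$.
- We have $R2^{k'+(j'-k)^+}\ge z2^j$.

In each case the useful plans of the epoch have total density at least $\min\{n_I,z2^j\}$.

Every state visited before a blind state is also blind. So all blind epochs end by round $s_z$, and the other epochs cover $(s_z,\tau(k,j)]$. On $X_z$, this interval has density at least $z2^j$. Put $\mathsf N(x,a)=\sum_tn_{\{t\}}(x)\pi_t(a|x)$, summed to the end of the current epoch. It follows that
$$\mathsf N(x,a)\ge z2^j\min_{q\text{ useful}}q(a|x)\qquad\text{on }X_z.$$

*Step 3.* Sum (12) over at most $2\ell^2$ plans and $\ell$ values of $z$, and use $Z\le2\ell^3$. This gives
$$\int_{\mathcal X\setminus B_1^{k,j}}\sum_a\frac{\pi(a|x)^2}{\mathsf N(x,a)}\,d\bar P\le64\,\ell^6Ku\,4^{-j}.$$
The set $B_1^{k,j}$ contributes at most $4\cdot2^{-j}$ to the error. By Cauchy–Schwarz and Lemma A.1,
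$$\mathrm{err}(\pi)\le\big(4+\sqrt{704\,\ell^6KLu}\big)2^{-j}\le31\ell^3\sqrt{KL}\,u\,2^{-j}=\frac{\eta_ju}{100}.\qquad∎$$

### A.4. Proof of Lemma 5.6

Work on the event of Lemma A.1. Condition (I) holds in state $(0,1)$ because $\eta_1\ge4$. Suppose it has held up to $(k,j)$, and write $\eta=\eta_j$ and $\Delta=\Delta_k$.

By Lemma A.3, the new fit has $|\hat\Phi_k-\Phi_k|\le(\eta+\Delta)/50$. The two maxima therefore differ by at most $\eta/50$, and
$$|\hat\Delta-\Delta|\le\frac{2\eta+\Delta}{50},\qquad\big|(\hat v-2\hat\Delta)-(v-2\Delta)\big|\le\frac{9\eta+5\Delta}{100}.\tag{13}$$
Since $\hat v-2\hat\Delta=\hat\Phi_{k-1}-2\max\hat\Phi_k$, the policy $\pi'$ maximizes $\hat v-2\hat\Delta$.

*If this maximum is at most $\eta$,* then (13) gives $v\le1.09\eta+2.05\Delta\le3(\eta_{j+1}+\Delta)$ for all policies. Together with Lemma A.3, this gives (I) for $(k,j+1)$.

*If it exceeds $\eta$,* evaluate everything at $\pi'$. By (13), $\Delta\le(50\hat\Delta+2\eta)/49\le\frac{25}{49}\hat v$. Since $\eta<\hat v$, Lemma A.3 gives
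$$\mathrm{err}(\pi')\le\hat v(\pi')/50.\tag{14}$$
Thus $v\le2\hat v$ and $v-\Delta\ge\hat v/3$, and (4) proves (b). Since $f\le1$, part (b) forces $2^kH2^{-j}\le3$. Hence $k+1<j$, and the algorithm moves to $(k+1,j)$. By (10) with $D=2$ and (I), every policy satisfies
$$\Delta_k(\pi)+v(\pi)\le3\eta+2\Delta_{k+1}(\pi).$$
Together with Lemma A.3, this gives (I) for $(k+1,j)$.

So (I) always holds. Part (a) follows from (I) and Lemma A.2. For (c), we have $\hat\Delta(\hat\pi)=0$, so (13) gives $\Delta(\hat\pi)\le2\eta_J/49$, and (I) bounds $v(\hat\pi)$. ∎

## B. Proofs of the Lower Bounds

### B.1. Lower Bound of Theorem 5.1

**Instances.** Fix the chain. Put $\epsilon=\min\{e_d,p_A\}$ and $\kappa=1/(12d)$. An action is a pair $(u,\sigma)\in[d]\times\{\pm1\}$, with deterministic reward
$$1-G_u,\qquad G_u=\frac1d\sum_{i=2}^uQ_ie_{i-1}\in[0,1].$$
A round is an *$i$-probe* if $u=i$ and $x\in B_i$. There are instances $0,1,\dots,d$. Their mean costs are $\kappa$ times the following functions.

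- *Parity:* $\pm(\mathbf 1_{B_i}(x)-p_i)\mathbf 1\{u=i\}$ for each $i\in[d]$, in all instances.
- *Budget:* $e_u\mathbf 1\{u<d\}$. In instance $i\in\{1,\dots,d-1\}$, subtract $e_i/p_i$ on $i$-probes.
- *Balance:* $\pm\epsilon\big(s\,\mathbf 1\{d\text{-probe}\}/p_d-\sigma\mathbf 1_A(x)/p_A\big)$, where $s=-1$ in instance $d$ and $s=1$ otherwise.

Parity costs are noiseless. The budget cost and the first balance cost are independent $\pm1$ coins, and the second balance cost is the negative of the first. All means lie in $[-1/6,1/6]$.

In instance $i\in\{1,\dots,d-1\}$, playing $u=i$ with a uniform $\sigma$ is feasible. In instances $0$ and $d$, playing $(d,s)$ is feasible. Each instance $i\ge1$ differs from instance $0$ only on $i$-probes, where one coin's mean changes by at most $2\kappa/\sqrt{N_i}$.

Suppose an algorithm has regret and violation at most $\kappa V$ in every instance, where $V=R/(12d^2)$. Let $T_u$ be the expected number of rounds whose action has first coordinate $u$, and $M_u$ the expected number of $u$-probes. Parity gives $|M_u-p_uT_u|\le V$.

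**Step 1: instance $i$ permits few $(i+1)$-probes.** Let $1\le i<d$ and work in instance $i$. The budget constraint, parity and $e_i\le p_i$ give $\sum_{u<i}e_uT_u\le2V$. The regret bound gives $\sum_u(G_u-G_i)T_u\le V$. Since $G_i-G_u\le Q_ie_u$ for $u<i$,
$$\frac1dQ_{i+1}e_iT_{i+1}\le V+2Q_iV\le3Q_iV.$$
By parity and (C2),
$$M_{i+1}\le3dV\Big(1+\frac{Q_ip_{i+1}}{Q_{i+1}e_i}\Big)\le\frac{N_{i+1}}{4d}.\tag{15}$$

**Step 2: the instances stay close.** Let $\theta_i$ be the total variation distance between instances $0$ and $i$, for the history up to and including the action of round $t_i$. Put $\theta_0=0$.

Let $E_i$ be the event that more than $N_i$ rounds in $[1,t_{i-1}]$ are $i$-probes. The event $E_1$ is empty. For $i\ge2$, (15) and Markov's inequality bound the probability of $E_i$ in instance $i-1$ by $1/(4d)$. Its probability in instance $0$ is therefore at most $\theta_{i-1}+1/(4d)$.

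Stop the run as soon as $E_i$ occurs, before that round's outcome is seen. Before round $t_i$, the stopped run observes at most $2N_i$ $i$-probes in expectation, by (C1). Each contributes at most $5\kappa^2/N_i$ to the KL divergence. By Pinsker's inequality, the stopped runs of instances $0$ and $i$ are within $3\kappa=1/(4d)$. Outside $E_i$, the stopped and original runs agree, so
$$\theta_i\le\frac1{4d}+\Pr\nolimits_0(E_i)\le\theta_{i-1}+\frac1{2d}.$$
Hence $\theta_d\le1/2$.

**Step 3: the learner must nevertheless know $s$.** In instances $0$ and $d$, the budget constraint gives $e_d(T-T_d)\le V$. With parity and $\epsilon\le e_d\le p_d$, this gives $\epsilon M_d/p_d\ge\epsilon T-2V$.

Let $W$ be the expected number of rounds with $x_t\in A$ and $\sigma\ne s$. The balance constraint gives
$$\frac{\epsilon M_d}{p_d}-\epsilon T+\frac{2\epsilon W}{p_A}\le V.$$
So by (C3),
$$W\le\frac32V\Big(1+\frac{p_A}{e_d}\Big)\le\frac18\mu_{[1,t_d]}(A).$$
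But the two instances have opposite values of $s$. By (F) and Step 2, their values of $W$ sum to at least $\frac12\mu_{[1,t_d]}(A)$. This contradiction proves the lower bound $\kappa V=R/(144d^3)$. ∎

### B.2. Lower Bound of Theorem 5.2

Take a chain of length one and strength $R$. Put $p=\min\{p_A,p_1\}$ and $D=\min\{p_A,e_1\}/32\le p/32$. One action has reward $0$ and cost $-1$, which gives margin $1$. The other four are pairs $(a,b)\in\{0,1\}^2$, with deterministic cost $g$ and Bernoulli rewards of mean $f_\pm$:
$$g=\frac p2\Big(\frac{a\mathbf 1_A}{p_A}+\frac{b\mathbf 1_{B_1}}{p_1}-1\Big),\qquad f_\pm=\frac12+\frac g8\pm\frac{Db\mathbf 1_{B_1}}{p_1}\in\Big[\frac14,\frac34\Big].$$
With $\lambda_\pm=\frac18\pm\frac{2D}p\in[\frac1{16},\frac3{16}]$, these four actions satisfy
$$f_\pm-\lambda_\pm g=\frac12\pm D\mp\frac{Da\mathbf 1_A}{p_A}.$$
The action $(0,1)$ in instance $+$, and $(1,0)$ in instance $-$, maximizes $f_\pm-\lambda_\pm g$ at every context and has average cost zero.

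Call a round *wrong* if $x_t\in A$ and the learner takes the other value of $a$ or the zero-reward action. Each wrong round lowers $f_\pm-\lambda_\pm g$ by at least $D/p_A$. Hence
$$\mathcal R(T)+\lambda_\pm\mathcal V(T)\ge\frac D{p_A}\,\mathbb E[\text{number of wrong rounds}].$$
By (C1), the KL divergence before round $t_1$ is at most $\frac{16}3(2D/p_1)^2N_1\le1/48$. On $A$, every action is wrong in at least one instance. By (F), one instance has at least $\mu_{[1,t_1]}(A)/4$ wrong rounds in expectation. By (C3), the right side above is then at least $R/128$, so regret or violation is at least $R/256$. ∎

## C. Proof of Theorem 7.1

**Learning.** Set $R=2R_0\sqrt{\log_2T}$ and $w\equiv1$. In state $(k,j)$, form only the plan $q$ of index $j$. Play it until the $\phi_t$ of the epoch sum to at least $4^j$. Refitting, the price test and $\bar\pi$ are unchanged.

There are at most $2\log_2T$ epochs, so $F(t)\le4^{j+1}\log_2T$ throughout an epoch with second coordinate $j$. Hence $n_{[1,t]}\le R2^j$ there. Learning therefore ends at a round $\tau\le R2^J<T$, and $\rho_q=n_q/T\le\alpha_q$ for every plan.

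The epoch alone gives $\mathsf N\ge4^jq$. Lemmas A.1 and A.2 then give $\mathrm{err}(\pi)\le\sqrt{22KLu}\,2^{-j}$, with $u$ as in Lemma A.3. So the conclusion of Lemma A.3 holds, and with it Lemma 5.6 and (5). Apply that conclusion to the last fit and to each component of $\bar\pi$, using (14) for $\pi^+$. This gives $\mathrm{err}(\bar\pi)\le\eta_J$.

**Settlement.** The learner cannot compute (3), because it does not know $\rho_q$. Put $h_0=-f$ and $h_i=g_i$, with hats for the last fit. If it plays a policy $\sigma$ after round $\tau$, the left side of (6) equals $T\tilde\sigma$, where
$$\tilde\sigma=\sum_q\rho_qq+(1-\rho)\sigma.$$
If $\sigma\le2\bar\pi$ pointwise, then $|\tilde\sigma-\bar\pi|\le2\bar\pi$. So
$$h_i[\tilde\sigma]-h_i[\bar\pi]\le D_i(\sigma)+2\eta_J,\tag{16}$$
where
$$D_i(\sigma)=\hat h_i[\tilde\sigma]-\hat h_i[\bar\pi]=\int(1-\rho)\langle\sigma-\pi^{\rm set},\hat h_i\rangle\,d\bar P.$$

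Let $M=(m+1)T$. For $\lambda\in\{0,1/M,\dots,1\}^{m+1}$, let $\sigma_\lambda(x)$ minimize $\langle p,\sum_i\lambda_i\hat h_i(x)\rangle$ over distributions $p\le2\bar\pi(x)$. This does not involve $\rho$. Since $\pi^{\rm set}\le2\bar\pi$, we have $\sum_i\lambda_iD_i(\sigma_\lambda)\le0$.

Every point of the simplex is within $1/T$ of the grid in $\ell_1$, and each $D_i$ is affine with $|D_i|\le2$. By the minimax theorem, some mixture $\sigma$ of the $\sigma_\lambda$ has $\max_iD_i(\sigma)\le2/T$.

The learner plays the mixture that minimizes $\max_i\hat D_i(\sigma)$, where
$$\hat D_i(\sigma)=\hat h_i[\sigma]-\hat h_i[\bar\pi]+\frac1T\sum_{t\le\tau}\big\langle\pi_t(x_t)-\sigma(x_t),\hat h_i(x_t)\big\rangle.$$
The sequence of fits determines $\tau$, all $\pi_t$ with $t\le\tau$, $\bar\pi$ and all $\sigma_\lambda$. There are at most $2\ell(|\mathcal F||\mathcal G|^m)^{2\ell}$ such sequences. For each fixed sequence, $\hat D_i(\sigma_\lambda)$ has mean $D_i(\sigma_\lambda)$, and its summands are independent and lie in $[-2,2]$.

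Hoeffding's inequality and a union bound over sequences, $\lambda$ and $i$ give $|\hat D_i-D_i|=\tilde O(\sqrt{mL/T})$ with probability at least $1-1/T$. The bound extends to mixtures by linearity. The chosen mixture therefore has $\max_iD_i=\tilde O(\sqrt{mL/T})$.

Finally, the hypothesis at $t=T$ gives $R_0\ge\sqrt T$. Combining this with (5) and (16) proves the theorem. ∎
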